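# A Short Proof of the Nearly Optimal Regret Bound for Online Kernel Regression with Sublinear Computational Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Liao (2023a) showed that their algorithm NONS-ALD has regret $O(\mu\|f\|^2+\mathrm d_{\rm eff}(\mu)\ln T)$ for online kernel regression, at a sublinear computational complexity when the eigenvalues of the kernel matrix decay fast. Their proof follows the algorithm through feature spaces of growing dimension and accounts for each change of space. We give a proof from two short lemmas. The first says that, written in the RKHS, the state of the algorithm does not change when the feature space grows. The second reaches the exact kernel matrix by adding one term to the usual telescoping sum of log-determinants. The original statement omits a constant factor, which we restore and prove necessary. Our argument also saves a factor of $T$ in one error term. For eigenvalues decaying polynomially with degree $p$, this extends the sublinear regime from $p\ge10$ to $p\ge5.38$.

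## 1 Introduction

In online kernel regression, a learner sees an instance $\mathbf x_t\in\mathbb R^d$, predicts $\hat y_t$, and then sees the output $y_t$. It competes with a ball $\mathbb H$ in a reproducing kernel Hilbert space (RKHS), and is judged by the *regret*

$$
\mathrm{Reg}(f)=\sum_{t=1}^T\left[(\hat y_t-y_t)^2-(f(\mathbf x_t)-y_t)^2\right],\qquad f\in\mathbb H .
$$

KONS (Calandriello et al., 2017a) is the kernel version of online Newton step (ONS; Hazan et al., 2007). It has regret $O(\mu\|f\|^2+\mathrm d_{\rm eff}(\mu)\ln T)$, where $\mu$ is a regularization parameter and $\mathrm d_{\rm eff}$ is the effective dimension. Its computational complexity (space and per-round time) is $O(T^2)$.

Cheaper algorithms work in a low-dimensional feature space that changes over time. PROS-N-KONS (Calandriello et al., 2017b) restarts at each change, which multiplies its regret bound by the number of changes. FORKS (Wen et al., 2024) also restarts. PKAWV (Jézéquel et al., 2019) retains the regret of KONS, but, as Li and Liao (2023a) point out, its Nyström implementation keeps all past examples. NONS-ALD (Li and Liao, 2023a) transfers its weight vector and covariance matrix to each new space, and so needs neither restarts nor the full history.

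The analysis of this transfer is long. It splits time into epochs, uses a different comparator in each, and relies on seven lemmas. We know of no other proof. This leads us to ask: *can NONS-ALD be analyzed as directly as ONS in a fixed space?*

### 1.1 Main Results

We show that it can. Theorem 3.3 is the main theorem of Li and Liao (2023a, Theorem 4.6), for the same algorithm, parameters and comparators, and with the same computational complexity. The statements differ in two places.

- The error term $T^2\sqrt\alpha/(\sqrt2\mu)$ becomes the smaller $2(T-1)\sqrt\alpha/\mu$, where $\alpha$ is the approximation threshold.
- Two terms carry the constant $c=4(U^2+Y^2)$, where $U$ is the radius of $\mathbb H$ and $Y$ bounds the outputs. This constant appears in the original proof but is lost in its last step. For $c\le1$, our bound implies the printed one verbatim. For $c>1$, the printed one is false (Proposition 3.7).

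The original rates for NONS-ALD are unaffected by $c$, and we recover all of them. Table 1 compares the two analyses.

| | Li and Liao (2023a) | This paper |
|---|---|---|
| Comparator | one per epoch | $f$ itself |
| Distances and determinants when the space grows | Lemmas 4.2, 4.3, H.1, H.3 and a cancellation between epochs | unchanged (Lemma 3.1) |
| Passing to the exact kernel | entrywise and spectral error bounds (Lemmas G.1, 4.5), eigenvalue perturbation | one more telescoping term (Lemma 3.2), Cauchy–Schwarz |
| Resulting error term | $O(T^2\sqrt\alpha/\mu)$ | $O(T\sqrt\alpha/\mu)$ |
| Complexity $o(T)$ under polynomial decay | $p\ge10$ | $p\ge5.38$ |

*Table 1: Two analyses of NONS-ALD.*

### 1.2 Technical Contributions

Our first contribution is an invariant. Let $E$ be the current orthonormal basis, $w$ the weight vector and $A$ the covariance matrix. The transfer leaves both $Ew$ and $\mu I+E(A-\mu I)E^\top$ unchanged. One ONS potential therefore covers all $T$ rounds, and no epochs are needed.

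Our second contribution removes the kernel approximation bounds. The log-determinant inequality in the analysis of ONS is usually applied to an increasing sequence of matrices, but it does not need monotonicity. We append the exact covariance matrix as a fictitious round $T+1$ and telescope once more.

The other ingredients are known, and we include their proofs. The one-step ONS inequality and the telescoping sum are due to Hazan et al. (2007). The passage from the log-determinant to $\mathrm d_{\rm eff}$ is from Calandriello et al. (2017a, Lemma 3). Reading ONS in a *fixed* Nyström space as KONS on projected features is an idea from the analysis of PROS-N-KONS. The projected features $z_t$ below already occur in Li and Liao (2023a), both in their covariance matrix and in a variant of KONS that they set aside as too costly.

## 2 Preliminary and Problem Setting

Let $\kappa$ be a positive semidefinite kernel with $\kappa(\mathbf x,\mathbf x)=1$, computable in time $O(d)$, and write $\phi_t=\kappa(\mathbf x_t,\cdot)$. As in Li and Liao (2023a), $\mathcal H$ is the span of $\phi_1,\dots,\phi_T$. This loses nothing, since projecting $f$ onto the span preserves every $f(\mathbf x_t)$ and does not increase $\|f\|$.

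Our analysis concerns one realized sequence. We may thus identify $\mathcal H$ with a finite-dimensional Euclidean space, in which $f(\mathbf x_t)=f^\top\phi_t$ and $\|\phi_t\|=1$. For $M\succ0$ we write $\|u\|_M^2=u^\top Mu$.

### 2.1 Effective Dimension

Let $\lambda_1\ge\dots\ge\lambda_T\ge0$ be the eigenvalues of the kernel matrix $K_T=(\phi_s^\top\phi_t)_{s,t\le T}$. Their sum is $T$.

**Definition 2.1.** For $\mu>0$, the effective dimension is $\mathrm d_{\rm eff}(\mu)=\sum_{i=1}^T\lambda_i/(\lambda_i+\mu)$.

The eigenvalues *decay exponentially* if $\lambda_i\le R_0r^i$ for a fixed $r\in(0,1)$. They *decay polynomially with degree* $p\ge1$ if $\lambda_i\le R_0i^{-p}$. In both cases $R_0=\Theta(T)$.

### 2.2 Online Kernel Regression

The examples are arbitrary subject to $|y_t|\le Y$. The comparators form the ball $\mathbb H=\{f\in\mathcal H:\|f\|\le U\}$, where $U\ge Y>0$ are constants. Throughout,

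$$
c=4(U^2+Y^2),\qquad \eta=1/c .
$$

## 3 Approximating KONS

In this section we recall NONS-ALD and state our results. The complete proof of the regret bound is in Appendices A–C.

### 3.1 Nyström Projection

The algorithm stores a buffer $S$ of instances with linearly independent features. Let $\Phi_S$ have these features as columns, and diagonalize $K_S=\Phi_S^\top\Phi_S=V\Sigma V^\top$. Put

$$
E_S=\Phi_SC_S,\qquad C_S=V\Sigma^{-1/2}.
$$

Then $E_S^\top E_S=I$, and $E_SE_S^\top$ is the orthogonal projection onto the column space of $\Phi_S$. The Nyström feature of $\mathbf x_t$ is $E_S^\top\phi_t$ (Williams and Seeger, 2001). Li and Liao write $\mathcal P_S^{1/2}$ for $E_S^\top$.

The buffer grows when the approximate linear dependence (ALD) condition of Engel et al. (2004) fails, that is, when

$$
\alpha_t:=\|\phi_t-E_SE_S^\top\phi_t\|^2>\alpha .
$$

### 3.2 Algorithm

Below, $E$ always means $E_S$ for the current buffer.

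> **Algorithm 1: NONS-ALD** (Li and Liao, 2023a)
>
> **Input:** $\mu>0$, $\alpha\in(0,1]$, $U$, $Y$. **Initialize:** $S=\{\mathbf x_1\}$, $w=0$, $A=\mu$.
>
> For $t=1,\dots,T$, on receiving $\mathbf x_t$:
>
> 1. *Project.* Set $w\leftarrow\arg\min\{\|v-w\|_A:\ |v^\top E^\top\phi_t|\le U\}$.
> 2. *Transfer.* If $\alpha_t>\alpha$, let $S'=S\cup\{\mathbf x_t\}$ and $Q=E_{S'}^\top E_S$. Set $w\leftarrow Qw$, $\;A\leftarrow\mu I+Q(A-\mu I)Q^\top$ and $S\leftarrow S'$.
> 3. *Predict.* Let $\psi=E^\top\phi_t$ and output $\hat y_t=w^\top\psi$. Receive $y_t$ and let $g_t=2(\hat y_t-y_t)$.
> 4. *Update.* Set $A\leftarrow A+\eta g_t^2\psi\psi^\top$, and then $w\leftarrow w-g_tA^{-1}\psi$.

This is the algorithm defined in Section 4.4 of their paper and analyzed in their proof. In particular, the projection uses the buffer from *before* the transfer. (Their pseudo-code skips the prediction in rounds where the buffer grows. Their text and proof include these rounds, as we do.)

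All steps preserve $A\succeq\mu I$. Let $z_t=E\psi=EE^\top\phi_t$, evaluated in Step 3. By Step 2,

$$
\|z_t\|\le1,\qquad \|\phi_t-z_t\|\le\sqrt\alpha,\qquad z_1=\phi_1 . \tag{1}
$$

### 3.3 Theoretical Analysis

#### 3.3.1 Regret analysis

We describe the state of the algorithm in $\mathcal H$ by

$$
h=Ew,\qquad M=\mu I+E(A-\mu I)E^\top . \tag{2}
$$

Let $h_t,M_t$ be these values at the end of round $t$, with $h_0=0$ and $M_0=\mu I$. Let $f_t$ be the value of $h$ in Step 3 of round $t$.

**Lemma 3.1.** *For every $t\le T$ and $f\in\mathbb H$:*

- *(i)* $\|f_t-f\|_{M_{t-1}}\le\|h_{t-1}-f\|_{M_{t-1}}$;
- *(ii)* $\hat y_t=f_t^\top z_t$ *and* $\eta g_t^2\le2$;
- *(iii)* $M_t=M_{t-1}+\eta g_t^2z_tz_t^\top$ *and* $h_t=f_t-g_tM_t^{-1}z_t$.

These are the relations of ONS in a fixed space with features $z_t$. From here on, the buffer enters the regret analysis only through (1).

**Lemma 3.2.**

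$$
\sum_{t=1}^T\eta g_t^2\,z_t^\top M_t^{-1}z_t\le \mathrm d_{\rm eff}\!\left(\frac\mu2\right)\left(1+\ln\frac{2T+\mu}{\mu}\right)+\frac{4(T-1)\sqrt\alpha}{\mu}.
$$

**Theorem 3.3.** *For every $\mu>0$, $\alpha\in(0,1]$ and $f\in\mathbb H$, NONS-ALD satisfies*

$$
\begin{aligned}
\mathrm{Reg}(f)\le{}&\left(\frac\mu2+T\alpha\right)\|f\|^2+\sqrt{8(U^2+Y^2)}\,\|f\|\,T\sqrt\alpha\\
&+c\left[\frac12\,\mathrm d_{\rm eff}\!\left(\frac\mu2\right)\left(1+\ln\frac{2T+\mu}{\mu}\right)+\frac{2(T-1)\sqrt\alpha}{\mu}\right].
\end{aligned}\tag{3}
$$

*If the final buffer has size $J$, the algorithm uses $O(dJ+J^2)$ space and $O(dJ+J^2+J^4/T)$ average time per round.*

To turn the theorem into rates, we need the size of the buffer. The next estimate is due to Li and Liao (2023b). It is not used in the proof of Theorem 3.3.

**Lemma 3.4.** *Under exponential decay, $J\le2\ln(R_0/\alpha)/\ln(1/r)$. Under polynomial decay, $J\le \mathrm e\,(R_0/\alpha)^{1/p}$.*

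As in the original paper, the corollaries leave out the cost $O(dJ)$.

**Corollary 3.5.** *Suppose the eigenvalues decay exponentially. Let $\mu$ be a constant and $T^{-4}\le\alpha\le T^{-2}$. Then $\mathrm{Reg}(f)=O(\|f\|^2+\ln^2T)$ for all $f\in\mathbb H$, with space and average per-round time $O(\ln^2T)$.*

**Corollary 3.6.** *Suppose the eigenvalues decay polynomially with degree $p\ge1$. Let $\mu=T^{\frac1{1+p}}$ and $\alpha=T^{-\frac{ap}{1+p}}$ with $a\ge2$. Then, for all $f\in\mathbb H$,*

$$
\mathrm{Reg}(f)=O\!\left(T^{\frac1{1+p}}\ln T\right),\qquad J=O\!\left(T^{\frac{1+(a+1)p}{p(1+p)}}\right).
$$

*For $a=2$, the space and average per-round time are $o(T)$ whenever $p>(5+\sqrt{33})/2\approx5.372$.*

#### 3.3.2 Comparison with previous results

The choices $\alpha=\ln^4T/T^4$ in Corollary 3.5 and $a=4$ in Corollary 3.6 give Corollaries 4.7 and 4.8 of Li and Liao (2023a). Our smaller error term is what permits $a=2$.

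The inequality printed in their Theorem 4.6 is the case $c'=1$ of

$$
\begin{aligned}
\mathrm{Reg}(f)\le{}&\left(\frac\mu2+T\alpha\right)\|f\|^2+\sqrt{8(U^2+Y^2)}\,\|f\|\,T\sqrt\alpha\\
&+c'\left[\frac12\,\mathrm d_{\rm eff}\!\left(\frac\mu2\right)\left(1+\ln\frac{2T+\mu}{\mu}\right)+\frac{T^2\sqrt\alpha}{\sqrt2\,\mu}\right].
\end{aligned}\tag{4}
$$

In their proof, the estimate of the term $\mathcal T_{1,1}$ has the factor $1/(2\sigma)=c$ in front of the log-determinant. That factor is missing from the concluding line of the estimate.

Since $2(T-1)\le T^2/2$, Theorem 3.3 implies (4) for every $c'\ge c$. No smaller constant is possible.

**Proposition 3.7.** *For any $U\ge Y>0$ and $0<c'<c$, there are $\mu,\alpha,T$ and a sequence of examples on which NONS-ALD violates (4) at $f=0$.*

Thus Theorem 3.3 gives the printed inequality for every pair $(U,Y)$ for which it is true, and gives its best correction by a constant $c'$ for all other pairs.

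#### 3.3.3 Computational complexity analysis

We store $S$, $K_S$, $C_S$, $w$, $A$ and $A^{-1}$, in space $O(dJ+J^2)$. The vector $b=E_S^\top\phi_t=C_S^\top(\kappa(\mathbf x,\mathbf x_t))_{\mathbf x\in S}$ and the number $\alpha_t=1-\|b\|^2$ take time $O(dJ+J^2)$.

Step 1 does nothing if $|w^\top b|\le U$. Otherwise it projects onto the nearer boundary hyperplane (Luo et al., 2016):

$$
w\leftarrow w-\frac{w^\top b-U\operatorname{sign}(w^\top b)}{b^\top A^{-1}b}\,A^{-1}b .
$$

This takes time $O(J^2)$, as does Step 4 by the Sherman–Morrison formula. A transfer computes $C_{S'}$, $Q=C_{S'}^\top(\Phi_{S'}^\top\Phi_S)C_S$, $A$ and $A^{-1}$ in time $O(J^3)$, and there are $J-1$ transfers. This proves the complexity claims of Theorem 3.3.

**Remark 3.8.** The regret proof works for any orthonormal basis $E_S$ of the column space of $\Phi_S$. One may therefore use the Gram–Schmidt basis, as in incomplete Cholesky factorization (Fine and Scheinberg, 2001):

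$$
C_{S'}=\begin{pmatrix}C_S&-C_Sb/\sqrt{\alpha_t}\\0&1/\sqrt{\alpha_t}\end{pmatrix}.
$$

The transfer then reads $w\leftarrow(w,0)$ and $A\leftarrow\mathrm{diag}(A,\mu)$, and every round takes time $O(dJ+J^2)$.

## 4 Conclusion

We have proved the regret bound of NONS-ALD by one ONS argument in one space. The transfer between feature spaces is a change of coordinates, and the exact kernel matrix enters through one extra term of a telescoping sum. The proof also gives the sharp constant on the effective-dimension term and a wider range of decay rates with sublinear complexity. It does not give sublinear complexity for $p\le(5+\sqrt{33})/2$.

## A Proof of Lemma 3.1

By (2), $M=EAE^\top+\mu(I-EE^\top)$. Since $E^\top E=I$,

$$
ME=EA,\qquad \|h-f\|_M^2=\|w-E^\top f\|_A^2+\mu\|f-EE^\top f\|^2 . \tag{5}
$$

We go through the four steps of round $t$.

*Step 1.* The point $E^\top f$ is feasible, because $|f^\top EE^\top\phi_t|\le\|f\|\le U$. Projection onto a closed convex set does not increase the distance to any point of the set. Hence $\|w-E^\top f\|_A$ does not increase, and by (5) neither does $\|h-f\|_M$. The matrix $M$ is untouched, and afterwards $|h^\top\phi_t|\le U$.

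*Step 2.* The column spaces are nested, so $E_{S'}Q=E_{S'}E_{S'}^\top E_S=E_S$. Substituting this in (2) shows that neither $h$ nor $M$ changes. This proves (i).

*Step 3.* The prediction $\hat y_t=w^\top\psi$ equals both $f_t^\top z_t$ and $f_t^\top\phi_t$. Thus $|\hat y_t|\le U$ and $g_t^2\le4(U+Y)^2\le2c$. This proves (ii).

*Step 4.* The matrix $M$ gains $\eta g_t^2(E\psi)(E\psi)^\top=\eta g_t^2z_tz_t^\top$. By (5), the vector $h$ loses $g_tEA^{-1}\psi=g_tM_t^{-1}z_t$. This proves (iii). ∎

## B Proof of Lemma 3.2

Define

$$
M_{T+1}=\mu I+2\sum_{t=1}^T\phi_t\phi_t^\top,\qquad q_t=\mathrm{tr}\big(M_t^{-1}(M_t-M_{t-1})\big)\quad(1\le t\le T+1).
$$

By Lemma 3.1(iii), the sum to be bounded is $q_1+\dots+q_T$.

Applying $1-x\le-\ln x$ to the eigenvalues of the positive definite matrix $M_t^{-1/2}M_{t-1}M_t^{-1/2}$ gives $q_t\le\ln\det M_t-\ln\det M_{t-1}$. The matrices $\sum_t\phi_t\phi_t^\top$ and $K_T$ have the same nonzero eigenvalues, so

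$$
\sum_{t=1}^{T+1}q_t\le\ln\det\frac{M_{T+1}}{\mu}=\sum_{i=1}^T\ln\left(1+\frac{2\lambda_i}{\mu}\right)\le \mathrm d_{\rm eff}\!\left(\frac\mu2\right)\left(1+\ln\frac{2T+\mu}{\mu}\right).
$$

The last step uses $\lambda_i\le T$ and $\ln(1+x)\le\frac{x}{1+x}(1+\ln(1+x))$, which is a rearrangement of $\ln(1+x)\le x$.

It remains to bound the extra term from below. Let $N=M_{T+1}^{-1}$, so that $0\prec N\preceq I/\mu$. Using in turn $\eta g_t^2\le2$, the convexity of $\|\cdot\|_N^2$, and (1),

$$
q_{T+1}\ge2\sum_{t=1}^T\left(\|\phi_t\|_N^2-\|z_t\|_N^2\right)\ge4\sum_{t=1}^Tz_t^\top N(\phi_t-z_t)\ge-\frac{4(T-1)\sqrt\alpha}{\mu}.\qquad∎
$$

## C Proof of Theorem 3.3

Fix $f\in\mathbb H$. Let $D_t=\|h_t-f\|_{M_t}^2$ and $\delta_t=(f_t-f)^\top z_t$. Expanding the square and using Lemma 3.1,

$$
\begin{aligned}
D_t&=\|f_t-f\|_{M_{t-1}}^2+\eta g_t^2\delta_t^2-2g_t\delta_t+g_t^2z_t^\top M_t^{-1}z_t\\
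&\le D_{t-1}-2(g_t\delta_t-\delta_t^2)+g_t^2z_t^\top M_t^{-1}z_t .
\end{aligned}
$$

Here $g_t\delta_t-\delta_t^2=(\hat y_t-y_t)^2-(f^\top z_t-y_t)^2$. Summing over $t$, with $D_0=\mu\|f\|^2$ and $D_T\ge0$, gives

$$
\sum_{t=1}^T\left[(\hat y_t-y_t)^2-(f^\top z_t-y_t)^2\right]\le\frac\mu2\|f\|^2+\frac c2\sum_{t=1}^T\eta g_t^2z_t^\top M_t^{-1}z_t . \tag{6}
$$

Replacing $f^\top z_t$ by $f(\mathbf x_t)$ is routine (see, e.g., Rokhlin and Karapetyants, 2026, for a fixed subspace). By (1), the difference $e_t=f^\top(z_t-\phi_t)$ satisfies $|e_t|\le\sqrt\alpha\|f\|$. Therefore

$$
(f^\top z_t-y_t)^2-(f(\mathbf x_t)-y_t)^2=e_t^2+2e_t(f(\mathbf x_t)-y_t)\le\alpha\|f\|^2+2(U+Y)\sqrt\alpha\|f\| .
$$

Add these $T$ inequalities to (6), apply Lemma 3.2, and use $2(U+Y)\le\sqrt{8(U^2+Y^2)}$. The result is (3). The complexity claims were proved in Section 3.3.3. ∎

## D Proof of Lemma 3.4 and Corollaries 3.5 and 3.6

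*Lemma 3.4.* We use the determinant argument of Li and Liao (2023b). Let $S$ be the final buffer. The Gram determinant $\det K_S$ is the product of the squared distances from each buffered feature to the span of its predecessors. Each factor is at least $\alpha$. By Cauchy interlacing, the $i$-th largest eigenvalue of the principal submatrix $K_S$ of $K_T$ is at most $\lambda_i$. Hence

$$
\alpha\le(\lambda_1\cdots\lambda_J)^{1/J}.
$$

The right side is at most $R_0r^{J/2}$ under exponential decay. It is at most $R_0(J!)^{-p/J}\le R_0(\mathrm e/J)^p$ under polynomial decay. Solving for $J$ proves the lemma. ∎

*Corollary 3.5.* We have $\mathrm d_{\rm eff}(\mu/2)\le\sum_i\min\{1,2\lambda_i/\mu\}=O(\ln T)$ and $T\alpha\le T\sqrt\alpha\le1$. Lemma 3.4 gives $J=O(\ln T)$. Substitute these in Theorem 3.3. ∎

*Corollary 3.6.* We have $\mathrm d_{\rm eff}(\mu/2)\le\sum_i\min\{1,2\lambda_i/\mu\}=O((T/\mu)^{1/p})$. For $p>1$ this follows by splitting the sum at $i=\lceil(T/\mu)^{1/p}\rceil$, and for $p=1$ it follows from $\sum_i\lambda_i=T$.

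Our choices give $(T/\mu)^{1/p}=\mu$ and $T\alpha\le T\sqrt\alpha\le\mu$, so (3) is $O(\mu\ln T)$. Lemma 3.4 gives the bound on $J$. For $a=2$, the exponent in that bound is below $1/2$ exactly when $p^2-5p-2>0$. In that case $J^2+J^4/T=o(T)$. ∎

## E Proof of Proposition 3.7

Fix $\mu$ so large that $\varepsilon=2(U+Y)/\mu$ satisfies $\varepsilon\le U$ and $cY^2/(Y+\varepsilon)^2>c'$.

Let all instances be equal. Then $\mathrm d_{\rm eff}(\mu/2)\le1$, the buffer never grows, and $A$ after round $t$ is the scalar $A_t=\mu+\eta\sum_{s\le t}g_s^2$. Set $y_t=-Y$ if $\hat y_t\ge0$, and $y_t=Y$ otherwise. Since the algorithm is deterministic, this defines a fixed sequence. On it,

$$
g_t\hat y_t\ge0,\qquad |g_t|=2(Y+|\hat y_t|),\qquad \mathrm{Reg}(0)\ge2Y\sum_{t=1}^T|\hat y_t| .
$$

We have $\hat y_1=0$. If $|\hat y_t|\le\varepsilon$, then $|\hat y_t-g_t/A_t|\le\max\{|\hat y_t|,|g_t|/\mu\}\le\varepsilon$. By induction, the projection is never active, $\hat y_{t+1}=\hat y_t-g_t/A_t$, and $|\hat y_t|\le\varepsilon$ for all $t$. In particular $|\hat y_t|+|\hat y_{t+1}|\ge|g_t|/A_t$. As $T\to\infty$,

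$$
\mathrm{Reg}(0)\ge Y\sum_{t=1}^{T-1}\frac{|g_t|}{A_t}\ge\sum_{t=1}^{T-1}\frac{2Y^2}{\mu+4\eta(Y+\varepsilon)^2t}=\frac c2\cdot\frac{Y^2}{(Y+\varepsilon)^2}\ln T-O(1).
$$

With $\alpha=T^{-4}$ and $f=0$, the right side of (4) is at most $\frac{c'}2\ln T+O(1)$. Hence (4) fails for all large $T$. ∎
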